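# The Worst-Case Gain from Different Measurement Matrices in Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $d$ vectors in $\mathbb R^n$ with a common support of size $s$, each measured through its own $m\times n$ matrix. Different matrices are known to help for a fixed or random signal. We determine how much they help when one set of matrices must serve all supports and all coefficients.

For signals balanced over at least $r$ of the vectors, $\ell_2/\ell_1$-minimization with Gaussian matrices has a sharp uniform threshold at $m=s\max\{4,\,1+2\log(n/s)/\log r\}$. No choice of matrices and no symmetric convex regularizer improves the order of this bound, so the gain for these programs is logarithmic. A randomized greedy algorithm achieves a linear gain. For every jointly sparse signal, it stably recovers all but $O(k)$ of the vectors with $m$ of order $s+(s/k)\log(n/s)$, which is optimal among all matrices and decoders.

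## I. Introduction

In the multiple measurement vector (MMV) problem, vectors $\mathbf x^{(1)},\dots,\mathbf x^{(d)}\in\mathbb R^n$ with a common support of size $s$ are observed through one matrix $\mathbf A\in\mathbb R^{m\times n}$. The benefit of having several vectors is governed by their rank [2], [3]. It disappears when the vectors are multiples of each other.

Heckel and Bölcskei [1] studied the generalized MMV (GMMV) problem, in which each vector has its own matrix:
$$\mathbf y^{(i)}=\mathbf A^{(i)}\mathbf x^{(i)}+\mathbf e^{(i)},\qquad i=1,\dots,d.\tag{1}$$
They noted that, for general matrices, nothing is gained in the worst case. For a fixed support and random coefficients, they showed that $\ell_2/\ell_1$-minimization (LOPT) and a variant of orthogonal matching pursuit (MOMP) need the matrices to be good only on average over $i$. An example with permuted columns suggested that, for large enough $d$, this could hold on all supports at once.

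This leaves open how many matrices a uniform guarantee takes, and whether the coefficients have to be random. One obstruction is unavoidable. If only one vector is nonzero, (1) is ordinary compressed sensing, and stable uniform recovery needs $m$ of order $s\log(n/s)$. To go below this, one can exclude signals dominated by a few vectors, or allow a few vectors to be lost. We find the optimal order of $m$ in both settings.

*Contributions.* Put $L=\log(n/s)$ and suppose $\log d=o(s)$. The results are summarized below. "Balanced" is defined in Section II, and the signal is always chosen with knowledge of the matrices.

| Task | Measurements per vector |
|---|---|
| Balanced signals, identical matrices, any symmetric convex program | $\Omega(sL)$ |
| Balanced signals, independent Gaussian matrices, LOPT | $(1+o(1))\,s\max\{4,\,1+2L/\log r\}$ |
| Balanced signals, best matrices, best symmetric convex program | $\Theta(s+sL/\log 2r)$ |
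| All signals, stable recovery of all but $O(k)$ vectors, best matrices and decoder | $\Theta(s+sL/k)$, in polynomial time |

Convex and greedy methods are therefore exponentially far apart. At $m=O(s)$, symmetric convex programs need $(n/s)^{\Omega(1)}$ vectors on a class of signals for which the greedy algorithm needs $O(\log(n/s))$.

The greedy guarantee holds under a deterministic condition: on each support, all but $k$ of the matrices are well conditioned. The exceptional matrices may depend on the support. This condition covers the permutation example of [1], and it admits explicit constructions with $m$ almost linear in $s$.

Several proof ideas come from elsewhere. The converses use packing, as in [13]. The Gaussian lower bound uses a second moment computation related to those for sparse regression codes [18]. Random atom selection appears in [19], and running $O(s)$ greedy steps in [20]. Our progress argument resembles the analysis of adaptive sampling for $k$-means [21].

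*Notation.* The matrix $\mathbf X\in\mathbb R^{n\times d}$ has columns $\mathbf x^{(i)}$, and $\|\mathbf X\|_{2,1}$ is the sum of the Euclidean norms of its rows. A subscript $T$ selects entries of a vector, rows of a signal matrix, or columns of a measurement matrix. The complement of $T$ is $\bar T$, and $\mathbf a_l^{(i)}$ is column $l$ of $\mathbf A^{(i)}$. We write $\mathcal A\mathbf X$ for the matrix with columns $\mathbf A^{(i)}\mathbf x^{(i)}$. The norm $\|\cdot\|$ is Euclidean or spectral, and logarithms are natural. *Gaussian matrices* are independent with i.i.d. $N(0,1/m)$ entries. Throughout, $8\le s\le n$ and $m<n$.

## II. Problem formulation

We observe (1), where $\mathbf X$ has at most $s$ nonzero rows. The convex program is
$$(\mathrm{LOPT}_\varepsilon)\qquad \text{minimize }\|\mathbf Z\|_{2,1}\quad\text{subject to}\quad\|\mathcal A\mathbf Z-\mathbf Y\|_F\le\varepsilon ,$$
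and LOPT is the case $\varepsilon=0$. A program *recovers* $\mathbf X$ if $\mathbf X$ is its unique solution.

**Definition 1.** Let $1\le r\le d$ be an integer, and let $\mathbf U$ be $\mathbf X$ with its nonzero rows scaled to unit norm. We call $\mathbf X$ *$(s,r)$-balanced* if it has at most $s$ nonzero rows and $\|\mathbf u^{(i)}\|^2\le s/r$ for all $i$.

Every jointly $s$-sparse signal is $(s,1)$-balanced. It is $(s,r)$-balanced if no entry carries more than a fraction $1/r$ of the energy of its row. In particular, $d$ identical vectors form an $(s,d)$-balanced signal, and so does every realization of the Rademacher model of [1]. Signs, rank and row norms are unrestricted.

The second definition uses the local isometry constants $\delta_i(T)=\|(\mathbf A_T^{(i)})^\top\mathbf A_T^{(i)}-\mathbf I\|$ of [1].

**Definition 2.** The matrices have the *restricted isometry property (RIP) of order $t$ with $k$ exceptions* if, for every $T$ with $|T|\le t$, at most $k$ indices $i$ have $\delta_i(T)>1/5$.

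The greedy algorithm, called RMOMP, takes $s$ and an integer $k\ge1$ with $K:=20k\le d$. It starts from $T=\emptyset$ and repeats the following steps $24s$ times.

1. Let $\mathbf z_i$ be the residual of $\mathbf y^{(i)}$ after projection onto the range of $\mathbf A_T^{(i)}$. Let $I$ index the $K$ residuals of largest norm. Stop if one of these is zero.
2. For $i\in I$, put $w_{il}=\langle\mathbf a_l^{(i)},\mathbf z_i\rangle^2/\|\mathbf z_i\|^2$ and $w_i(\Omega)=\sum_{l\in\Omega}w_{il}$. Build a set $\Omega$ in $s$ steps, each time adding the index that most increases
$$F(\Omega)=\frac1K\sum_{i\in I}\min\{1,w_i(\Omega)\}.$$
3. Draw $i\in I$ uniformly. Add $l\in\Omega$ to $T$ with probability $w_{il}/\max\{1,w_i(\Omega)\}$, and add nothing with the remaining probability.

The output $\tilde{\mathbf x}^{(i)}$ is a least-squares fit of $\mathbf y^{(i)}$ on the final $T$. The running time is polynomial in $n$ and $d$.

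## III. Review of known recovery results

For a fixed or random signal, the gain from independent matrices is well understood [1], [4]–[7]. Wang, Liang and Xing [5] show that the group lasso finds the support at $m\approx2\max_i\|\mathbf u^{(i)}\|^2\log(n-s)$. This is a gain linear in $r$, and Definition 1 is based on their parameter. Gains linear in $d$ are obtained for exhaustive search in [6] and for thresholding in [7]. Precise asymptotics for a common matrix and fixed $d$ are given in [8]. In all these results the coefficients are independent of the matrices.

Uniform guarantees are usually derived from the block RIP [9]. For $\mathcal A$, the block RIP constant is $\max_i\max_T\delta_i(T)$. Each matrix must then have the RIP by itself, which forces $m\gtrsim sL$. The gains for block-diagonal matrices in [10], [11] require a sparsity basis that mixes the blocks, which is not the case in (1).

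For one dense Gaussian matrix acting on all $nd$ unknowns, the uniform threshold for long blocks tends to $4s(1-s/n)$ measurements per vector [12]. Theorem 1 identifies when separate measurements reach this value.

## IV. Main results

We treat exact measurements first and then add noise. The proofs are in Section V.

### A. Recovery in the noiseless case

Define
$$m^*=s\max\Big\{4,\ 1+\frac{2\log(n/s)}{\log r}\Big\}.$$

**Theorem 1.** Let the matrices be Gaussian and fix $\theta\in(0,1/4)$.

(a) There is $C=C(\theta)$ with the following property. If $r\ge C$, $m\ge C\log d$ and $m\ge(1+\theta)m^*$, then with probability at least $1-e^{-m}$, LOPT recovers every $(s,r)$-balanced signal.

(b) If $s,\ r,\ n/s\to\infty$ and $m\le(1-\theta)m^*$, then with probability tending to one, LOPT fails on some $(s,r)$-balanced signal.

The factor $r$ gained for a fixed signal thus becomes $\log r$ in the worst case. For $r=d$, the dense-matrix value $4s$ is reached precisely when $d\ge(n/s)^{2/3-o(1)}$.

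The two terms of $m^*$ have different causes. The first comes from coefficients aligned with the weakest direction of every matrix. The second comes from a support on which a single matrix is almost singular.

The logarithm is not specific to Gaussian matrices or to LOPT. Call $f:\mathbb R^{n\times d}\to\mathbb R$ *symmetric* if it is invariant under row permutations, column permutations and sign changes of individual entries. Examples are all mixed $\ell_p/\ell_q$-norms, their sums and their infimal convolutions.

**Theorem 2.** Let the matrices be arbitrary and let $f$ be convex and symmetric. If minimizing $f(\mathbf Z)$ subject to $\mathcal A\mathbf Z=\mathcal A\mathbf X$ recovers every $(s,r)$-balanced $\mathbf X$, then
$$m\ge\max\Big\{\lfloor s/4\rfloor,\ \frac{s\log(n/s)}{32\log(r+2)}\Big\}.$$
If the matrices are identical, $\log(r+2)$ can be replaced by $\log3$.

For $r=d$, the proof of the logarithmic bound uses only signals whose entries on the support all have modulus $1$ or $2$.

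We now turn to the greedy algorithm, which needs no balance assumption.

**Theorem 3.** Suppose the matrices have the RIP of order $26s$ with $k$ exceptions. Let $\mathbf X$ be any signal with at most $s$ nonzero rows, and let $\mathbf Y=\mathcal A\mathbf X$. Restart RMOMP until a run ends with fewer than $20k$ nonzero residuals. The expected number of runs is less than two, and $\tilde{\mathbf x}^{(i)}\ne\mathbf x^{(i)}$ for fewer than $22k$ indices $i$.

If, in addition, every nonzero row has at least $22k$ nonzero entries and any $24s$ columns of each matrix are linearly independent, then all $d$ vectors are recovered.

**Proposition 1.** Let $t=26s\le n$. The RIP of order $t$ with $k$ exceptions holds in the following cases, in (a) and (b) with probability at least $1-e^{-s}$.

(a) The matrices are Gaussian and $m\ge C\big(s+\frac sk\log\frac ns+\log\frac dk\big)$, with $C$ absolute.

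(b) The matrices are independent uniform column permutations of a fixed matrix that has $\delta(T)>1/5$ on a fraction $p$ of the sets of size $t$, and $k\ge e^2pd+2t\log(en/t)$.

(c) For fixed $p\in(0,1)$ and $q\in\mathbb N$, the matrices form an explicit family with entries $\pm m^{-1/2}$, where $m=O(s^{1+1/q})$, $d=O(s^{4q}\log^2n)$ and $k=\lceil pd\rceil$.

*Greedy versus convex recovery.* Take $k=\lceil L\rceil$ and $d=22k$ in (a). With $m=O(s)$, RMOMP recovers every signal that has no zero entry on its support. By Theorem 2 and the remark after it, a symmetric convex program needs $d\ge(n/s)^{\Omega(1)}$ to do the same.

*From most supports to all supports.* Part (b) makes the permutation idea of [1] quantitative, with arbitrary coefficients. Once $d$ is of order $(s/p)\log(n/s)$, the fraction of vectors lost is $O(p)$ for every signal. Part (c) removes the randomness from the matrices, with $m$ independent of $n$ and far below the order $s^2$ required by coherence arguments.

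### B. The noisy GMMV problem

Both guarantees are stable, with constants independent of the dimensions.

**Theorem 4.** Under the assumptions of Theorem 1(a), the following holds with probability at least $1-e^{-m}$. For every $(s,r)$-balanced $\mathbf X$ and all noise with $\sum_i\|\mathbf e^{(i)}\|^2\le\varepsilon^2$, every solution of $\mathrm{LOPT}_\varepsilon$ satisfies
$$\frac1d\sum_i\|\tilde{\mathbf x}^{(i)}-\mathbf x^{(i)}\|\le\Gamma\frac{\varepsilon}{\sqrt d},\qquad\Gamma=\Gamma(\theta).\tag{2}$$

**Theorem 5.** Suppose the matrices have the RIP of order $26s$ with $k$ exceptions. Let $\mathbf X$ have at most $s$ nonzero rows, and let $\|\mathbf e^{(i)}\|\le\varepsilon$ for all but $k$ indices. With probability at least $1-e^{-s}$ over its own random choices, one run of RMOMP gives
$$\|\tilde{\mathbf x}^{(i)}-\mathbf x^{(i)}\|\le24\varepsilon$$
for all $i$ outside a set of fewer than $22k$ indices.

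RMOMP does not need to know $\varepsilon$, and $k$ measurement vectors may be corrupted arbitrarily.

Without convexity or stability there is no lower bound involving $n$, since $2s$ Vandermonde measurements determine an $s$-sparse vector. Once stability is required, the logarithmic and linear gains are optimal for all decoders.

**Theorem 6.** Suppose $\|\mathbf A^{(i)}\|_F^2\le2n$ for all $i$. Consider any decoder, which may know $\varepsilon$ and may be randomized with success probability above $1/2$.

(a) If (2) holds for all $(s,d)$-balanced signals, all $\varepsilon\ge0$ and all noise as in Theorem 4, then
$$m\ge\frac{s\log(n/s)}{32\log(10\Gamma\sqrt d+5)}.$$

(b) Let $d\ge2k+1$. Suppose that, for all signals with at most $s$ nonzero rows and all $\varepsilon\ge\max_i\|\mathbf e^{(i)}\|$, all but $k$ vectors are recovered with error at most $\Gamma\varepsilon$. Then
$$m\ge\max\Big\{s,\ \frac{s\log(n/s)}{32(2k+1)\log(10\Gamma+5)}\Big\}.$$
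For identical matrices, the factor $2k+1$ can be dropped.

The bounds for arbitrary matrices are tight in order. Their best constants remain open.

## V. Proofs

Standard facts on Gaussian concentration and extreme singular values can be found in [14].

### A. Proof of Theorems 1(a) and 4

Fix $\gamma\in(0,\theta)$, small enough in terms of $\theta$. Both $r$ and $m/\log d$ are large in terms of $\gamma$. Put
$$b=\lceil\gamma s\rceil,\qquad s'=s+b-1\le(1+\gamma)s,\qquad q=\lceil\gamma^{-3}\rceil,\qquad J=q^2,$$
$$\Lambda=64(J+2)\gamma^{-2}\log r,\qquad\eta=r^{-(1-\gamma)/2}.$$
A *layout* is a tuple of disjoint sets $(S',T_1,\dots,T_J)$ with $|S'|=s'$ and $|T_j|\le b$. An index $i$ is *regular* for a layout if every $\mathbf h$ supported on the union of these sets satisfies
$$\|\mathbf A^{(i)}\mathbf h\|\ge(1-\gamma)\|\mathbf h\|-\sqrt{s'/m}\,\|\mathbf h_{S'}\|-\sqrt{b/m}\sum_{j\le J}\|\mathbf h_{T_j}\|.\tag{3}$$

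**Lemma 1.** With probability at least $1-e^{-m}$, the following hold.

(i) Every layout has at most $\Lambda$ irregular indices.

(ii) For every $V$ with $|V|\le qb$, we have $\|\mathbf A_V^{(i)}\|\le\Lambda$ for all $i$, and $\|\mathbf A_V^{(i)}\|\le2+\sqrt{qb/m}$ for all but $\Lambda$ indices.

(iii) $\sigma_{\min}(\mathbf A_{S'}^{(i)})\ge\eta$ for all $i$ and all $S'$ of size $s'$.

*Proof.* Since $m\ge m^*$, we have $s\log(en/s)\le m\log r$. So there are at most $r^{2m}$ sets of size at most $2s$. The number of layouts and the number of sets $V$ are then at most $r^{2(J+1)m}$.

(i) Let $\mathbf G,\mathbf g,\mathbf g'$ be independent with standard Gaussian entries, where $\mathbf g\in\mathbb R^m$. Gordon's theorem [15] states that, for continuous $\psi$,
$$\mathrm P\Big[\min_{\|\mathbf h\|=1}\big(\|\mathbf G\mathbf h\|+\psi(\mathbf h)\big)<x\Big]\le2\,\mathrm P\Big[\|\mathbf g\|+\min_{\|\mathbf h\|=1}\big(\langle\mathbf g',\mathbf h\rangle+\psi(\mathbf h)\big)\le x\Big].$$
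Apply it on the union of the layout, with $\psi(\mathbf h)=\sqrt{s'}\|\mathbf h_{S'}\|+\sqrt b\sum_j\|\mathbf h_{T_j}\|$. By Cauchy–Schwarz, the minimum on the right is at least $-\zeta$, where
$$\zeta^2=(\|\mathbf g'_{S'}\|-\sqrt{s'})_+^2+\sum_{j\le J}(\|\mathbf g'_{T_j}\|-\sqrt b)_+^2,\qquad\mathbb E\zeta^2\le J+1.$$
The function $\|\mathbf g\|-\zeta$ is $\sqrt2$-Lipschitz and has mean at least $(1-\gamma/2)\sqrt m$. Hence a given index is irregular with probability at most $2e^{-\gamma^2m/16}$. By independence, more than $\Lambda$ indices are irregular with probability at most
$$(2de^{-\gamma^2m/16})^\Lambda\le e^{-\gamma^2m\Lambda/32}=r^{-2(J+2)m}.$$
So (i) fails with probability at most $r^{-2m}$.

(ii) Use $\mathrm P[\|\mathbf A_V^{(i)}\|>1+\sqrt{qb/m}+u]\le e^{-mu^2/2}$. Take $u=\Lambda/2$ and a union bound for the first claim. Take $u=1$ and the counting argument of (i) for the second. Each fails with probability at most $r^{-2m}$.

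(iii) By [16, Prop. A.3],
$$\mathrm P[\sigma_{\min}(\mathbf A_{S'}^{(i)})<\eta]\le\Big(\frac{e\eta m}{m-s'+1}\Big)^{m-s'+1}\le(2e\eta)^{m-s'}.$$
We have $m-s'\ge m/2$ and $m-s'\ge2(1+\theta)sL/\log r$. Therefore
$$(m-s')\log\frac1{2e\eta}\ge(1-2\gamma)(1+\theta)sL+\frac m2\Big(\frac\gamma2\log r-\log2e\Big)\ge s'L+4m$$
for small $\gamma$ and large $r$. There are at most $d(en/s)^{s'}\le e^{s'L+2m}$ pairs $(i,S')$. So (iii) fails with probability at most $e^{-2m}$. ∎

Assume (i)–(iii). Let $\mathbf H\in\mathbb R^{n\times d}$ and $|S|=s$, and put $\tau=\|\mathbf H_{\bar S}\|_{2,1}$ and $E=\|\mathcal A\mathbf H\|_F$.

*Decomposition.* Sort the rows outside $S$ by decreasing norm. Let $S'$ consist of $S$ and the first $b-1$ of them. Split the rest into consecutive blocks $T_1,T_2,\dots$ of size $b$; the last ones may be smaller or empty. Let $\beta_j$ be the largest row norm in $T_j$, or zero if $T_j$ is empty.

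The first row of $T_j$ has position $jb$, so $b\sum_j\beta_j\le\tau$. Also $\|\mathbf H_{T_j}\|_F\le\sqrt b\,\beta_j$. Write $\tau_1=b\sum_{j\le J}\beta_j$ and $\tau_2=b\sum_{j>J}\beta_j$.

Merge the blocks after $T_J$ into sets $V_1,V_2,\dots$ of $q$ consecutive blocks each. The largest row norm in $V_{p+1}$ is at most the average of the $\beta_j$ in $V_p$. For $V_1$ we have $qb\beta_{J+1}\le(q/J)\tau\le\gamma\tau$. Hence
$$\sum_p\|\mathbf H_{V_p}\|_F\le\frac{\tau_2+\gamma\tau}{\sqrt{qb}}.\tag{4}$$

Let $\nu_i\in[0,r^{-1/2}]$ be weights with $\sum_i\nu_i^2\le1$. We bound $\sum_i\nu_i\|\mathbf h_{S'}^{(i)}\|$ using the layout $(S',T_1,\dots,T_J)$.

*Regular indices.* Inequality (3), applied to the restriction of $\mathbf h^{(i)}$ to the layout, gives
$$\Big(1-\gamma-\sqrt{\tfrac{s'}m}\Big)\|\mathbf h^{(i)}_{S'}\|\le\sqrt{\tfrac bm}\sum_{j\le J}\|\mathbf h^{(i)}_{T_j}\|+\sum_p\|\mathbf A^{(i)}_{V_p}\|\,\|\mathbf h^{(i)}_{V_p}\|+\|\mathbf A^{(i)}\mathbf h^{(i)}\|.$$
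Multiply by $\nu_i$, sum over $i$, and apply Cauchy–Schwarz in $i$. The first term contributes at most $\tau_1/\sqrt m$, and the last at most $E$. By (ii),
$$\Big(\sum_i\nu_i^2\|\mathbf A_{V_p}^{(i)}\|^2\Big)^{1/2}\le2+\sqrt{qb/m}+\Lambda^{3/2}r^{-1/2}\le3+\sqrt{qb/m}.$$
By (4) and $qb\ge s/\gamma^2$, the middle term contributes at most $\tau_2/\sqrt m+7\gamma\tau/\sqrt s$. Thus
$$\sqrt s\sum_{i\text{ regular}}\nu_i\|\mathbf h_{S'}^{(i)}\|\le\frac{(\sqrt{s/m}+7\gamma)\tau+\sqrt sE}{1-\gamma-\sqrt{s'/m}}.$$
Since $\sqrt{s/m}\le1/(2\sqrt{1+\theta})$, for small $\gamma$ the coefficient of $\tau$ is at most $1-2c$, with $c=c(\theta)>0$.

*Irregular indices.* By (ii) and (iii),
$$\eta\|\mathbf h_{S'}^{(i)}\|\le\Lambda\sum_j\|\mathbf H_{T_j}\|_F+E\le\Lambda\tau/\sqrt b+E.$$
There are at most $\Lambda$ such indices, and $\nu_i/\eta\le r^{-\gamma/2}$. For large $r$, therefore,
$$\sqrt s\sum_{i\text{ irregular}}\nu_i\|\mathbf h_{S'}^{(i)}\|\le\Lambda r^{-\gamma/2}\big(\Lambda\gamma^{-1/2}\tau+\sqrt sE\big)\le c\tau+\sqrt sE.$$
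Adding the two bounds gives
$$\sqrt s\sum_i\nu_i\|\mathbf h_{S'}^{(i)}\|\le(1-c)\tau+C_1\sqrt sE.\tag{5}$$

*Conclusion.* Let $\tilde{\mathbf X}$ solve $\mathrm{LOPT}_\varepsilon$, let $\mathbf H=\tilde{\mathbf X}-\mathbf X$, and let $S$ contain the support of $\mathbf X$. Then $E\le2\varepsilon$, and
$$\|\mathbf X\|_{2,1}\ge\|\mathbf X+\mathbf H\|_{2,1}\ge\|\mathbf X\|_{2,1}+\langle\mathbf U,\mathbf H\rangle+\tau.$$
So $\tau\le\sum_i\|\mathbf u^{(i)}\|\,\|\mathbf h_S^{(i)}\|$. The weights $\nu_i=\|\mathbf u^{(i)}\|/\sqrt s$ are admissible because $\mathbf X$ is balanced, and (5) yields $\tau\le C_1\sqrt sE/c$. Now use (5) with $\nu_i=d^{-1/2}$:
$$d^{-1/2}\sum_i\|\mathbf h^{(i)}\|\le\frac\tau{\sqrt s}+C_1E+\sum_j\|\mathbf H_{T_j}\|_F\le\frac\tau{\sqrt s}+C_1E+\frac\tau{\sqrt b}\le\Gamma\varepsilon.$$
This is Theorem 4. The case $\varepsilon=0$ is Theorem 1(a). ∎

### B. Proof of Theorem 1(b)

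Deleting measurements preserves failure, so take $m=\lfloor(1-\theta)m^*\rfloor$. Then $m/s=o(L)$ and $m=o(n)$. By passing to subsequences, we may assume that the same term always attains the maximum in $m^*$.

It suffices to find a balanced $\mathbf U$ with unit rows on its support $S$, and an $\mathbf H$ with $\mathcal A\mathbf H=0$, such that
$$\langle\mathbf U,\mathbf H\rangle>\|\mathbf H_{\bar S}\|_{2,1}.\tag{6}$$
Indeed, $-\mathbf H$ is then a feasible direction of strict descent at $\mathbf X=\mathbf U$.

**Case 1: $m^*=4s$.** Fix $S$ of size $s$. For $i\le r$, let $\mathbf v_i$ be a unit right singular vector of $\mathbf A_S^{(i)}$ for the smallest singular value, with a random sign. The $\mathbf v_i$ are independent and uniform on the sphere. Put
$$\mathbf h_S^{(i)}=\mathbf v_i,\qquad\mathbf h_{\bar S}^{(i)}=-(\mathbf A_{\bar S}^{(i)})^\dagger\mathbf A_S^{(i)}\mathbf v_i.$$
In probability, $\sigma_{\min}(\mathbf A_S^{(i)})=1-\sqrt{s/m}+o(1)$ by [17], and $\|(\mathbf A_{\bar S}^{(i)})^\dagger\|=(1+o(1))\sqrt{m/n}$. Since $\sqrt m-\sqrt s\le(1-\theta)\sqrt s$, with probability tending to one all but $o(r)$ of these columns satisfy
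$$\sqrt n\,\|\mathbf h_{\bar S}^{(i)}\|\le(1-\theta/2)\sqrt s.$$
Set all other columns of $\mathbf H$ to zero. Then $\mathcal A\mathbf H=0$ and
$$\|\mathbf H_{\bar S}\|_{2,1}\le\sqrt n\,\|\mathbf H_{\bar S}\|_F\le(1-\theta/2)\sqrt{sr}.$$

Let $\lambda=1-\theta/4$. For $l\in S$, the variable $R_l=(s/r)\sum_{i\le r}[\mathbf v_i]_l^2$ has mean $1$ and variance at most $3/r$. Call $l$ *light* if $R_l\le\lambda^{-2}$. Since $\mathbb E[R_l\mathbf 1\{R_l>\lambda^{-2}\}]\to0$, the light rows of $\mathbf H_S$ have total squared norm $(1-o(1))r$ in probability.

Put $p_{li}=\lambda^2(s/r)(h_l^{(i)})^2$ on light rows and $p_{li}=0$ on the others. This $s\times r$ array has row sums at most $1$ and column sums at most $s/r$. Add to each entry the product of its row deficit and its column deficit, divided by the total deficit. The new array $p'$ has row sums $1$ and column sums $s/r$.

Let $u_l^{(i)}=\pm\sqrt{p'_{li}}$, with the sign of $h_l^{(i)}$, and let $\mathbf U$ be zero elsewhere. Then $\mathbf U$ is balanced and $\langle\mathbf U,\mathbf H\rangle\ge(\lambda-o(1))\sqrt{sr}$. This proves (6).

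**Case 2: $m^*=s(1+2L/\log r)$.** Here $\log r\le2L/3$. Choose $0<\gamma<\min\{\theta,1/10\}$ with $(1-\theta)(1+\gamma)<(1-\gamma)^2$. Put
$$s_0=\lceil\gamma s\rceil,\quad s_1=s-s_0,\quad M=\lfloor n/(2s)\rfloor,\quad\eta=r^{-(1+\gamma)/2},\quad a=\sqrt{1-\eta^2}.$$
We use only $\mathbf G=\sqrt m\,\mathbf A^{(1)}$. Split its columns into a set $S_0$ of size $s_0$, $s_1$ groups of size $M$, and a remainder $V$ with $|V|\ge n/4$.

Let $\mathbf h_0$ be the positive multiple of $\mathbf 1_{S_0}$ for which $\mathbf y=\mathbf G\mathbf h_0$ has norm $\sqrt m$. Then $\|\mathbf h_0\|_1=(1+o(1))\sqrt{s_0}$ in probability. We condition on $\mathbf y$ and approximate it using one column from each group.

Let $\mathbf v$ be uniform on the part of the unit sphere of $\mathbb R^{s_1}$ where all coordinates lie in $[1/(2\sqrt{s_1}),\,2/\sqrt{s_1}]$. This part has measure at least $\mathrm P[1\le N(0,1)\le2]^{s_1}\ge8^{-s_1}$. Form a unit vector $\mathbf x$ by placing $v_j$ at a uniform position in group $j$, independently for each $j$.

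Let $\varphi_\eta$ be the density of $N(0,\eta^2\mathbf I_m)$, and define
$$Z=\mathbb E_{\mathbf x}\frac{\varphi_\eta(\mathbf y-a\mathbf G\mathbf x)}{\varphi_1(\mathbf y)},\qquad D=\min_{\mathbf x}\|\mathbf y-a\mathbf G\mathbf x\|,$$
where the minimum is over the possible values of $\mathbf x$. Since $Z\le\eta^{-m}\exp(m/2-D^2/(2\eta^2))$,
$$Z\ge1/2\ \Longrightarrow\ D\le\kappa\eta\sqrt m,\qquad\kappa^2=2\log(1/\eta)+3.\tag{7}$$

*Moments of $Z$.* Let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors and $\mathbf x'$ an independent copy of $\mathbf x$. Given $\mathbf x,\mathbf x'$, the vectors $a\mathbf G\mathbf x+\eta\mathbf g$ and $a\mathbf G\mathbf x'+\eta\mathbf g'$ are standard Gaussian, with coordinatewise correlation $\rho=a^2\langle\mathbf x,\mathbf x'\rangle$. Evaluating their marginal and joint densities at $\mathbf y$ gives
$$\mathbb EZ=1,\qquad\mathbb EZ^2=\mathbb E\big[(1-\rho^2)^{-m/2}e^{m\rho/(1+\rho)}\big].$$
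Let $N$ count the groups in which $\mathbf x$ and $\mathbf x'$ use the same position. It is binomial with parameters $(s_1,1/M)$ and independent of $\mathbf v,\mathbf v'$. The bounds on the coordinates give
$$0\le\rho\le\min\Big\{\frac{4N}{s_1},\ 1-\frac{s_1-N}{4s_1},\ \langle\mathbf v,\mathbf v'\rangle,\ 1-\eta^2\Big\}.$$

If $N\le(1-\gamma)s_1$, then $\rho\le1-\gamma/4$. The integrand is at most $e^{C_\gamma m\rho}\le M^{N/10}$ eventually, because $m/s_1=o(\log M)$. This range contributes at most $\exp(sM^{-0.9})$.

The event $N>(1-\gamma)s_1$ has probability at most $2^{s_1}M^{-(1-\gamma)s_1}$. On it, the integrand is at most
$$e^m\,\eta^{-(m-s_1+2)}\,\big(1-\langle\mathbf v,\mathbf v'\rangle^2\big)^{-(s_1-2)/2}.$$
A coordinate of a uniform point on the full sphere has density proportional to $(1-u^2)^{(s_1-3)/2}$. So the last factor has mean at most $8^{s_1}O(\sqrt{s_1})$. Moreover, $m-s_1+2\le2(1-\theta)sL/\log r$ eventually. This range therefore contributes at most
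$$\exp\Big(sL\big[(1-\theta)(1+\gamma)-(1-\gamma)^2+o(1)\big]\Big)=o(1).$$
Altogether, $\mathbb EZ^2\le\exp(sM^{-0.9})+o(1)$.

*High probability.* We claim that $D\le(\kappa+1)\eta\sqrt m$ with probability tending to one. If $sM^{-0.9}\to0$, this follows from Chebyshev's inequality and (7).

Otherwise, pass to a subsequence on which $sM^{-0.9}$ is bounded away from zero. By the Paley–Zygmund inequality and (7),
$$\mathrm P[D\le\kappa\eta\sqrt m]\ge\frac1{4\mathbb EZ^2}\ge\exp\big(-O(sM^{-0.9})\big).$$
The function $D$ is $1$-Lipschitz in the grouped columns of $\mathbf G$. Also $\eta^2m\ge sM^{-0.8}$ eventually, since $\log r\le2L/3$. Gaussian concentration now gives the claim.

*The kernel vector.* We use the quotient property of Gaussian matrices [14, Ch. 11]. With probability $1-e^{-\Omega(m)}$, every $\mathbf w\in\mathbb R^m$ equals $\mathbf A^{(1)}\mathbf h_V$ for some $\mathbf h_V$ supported on $V$ with
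$$\|\mathbf h_V\|_1\le C\sqrt{m/\log(e|V|/m)}\;\|\mathbf w\|.$$
The factor in front of $\|\mathbf w\|$ is $o(\sqrt s)$. Take $\mathbf w=-\mathbf A^{(1)}(\mathbf h_0-a\mathbf x)$, with $\mathbf x$ attaining $D$. Then $\|\mathbf w\|\le(\kappa+1)\eta=o(r^{-1/2})$. Hence $\mathbf h=\mathbf h_0-a\mathbf x+\mathbf h_V$ lies in $\ker\mathbf A^{(1)}$, and $\|\mathbf h_V\|_1=o(\sqrt{s/r})$.

Let $S=S_0\cup\operatorname{supp}\mathbf x$, and let $\mathbf H$ have first column $\mathbf h$ and no other nonzero column. Let the first $r$ columns of $\mathbf U$ equal $\operatorname{sign}(\mathbf h_S)/\sqrt r$ on $S$, with all other entries zero. Then $\mathbf U$ is balanced, and
$$\langle\mathbf U,\mathbf H\rangle\ge\|\mathbf h_0\|_1/\sqrt r\ge(1-o(1))\sqrt{\gamma s/r}.$$
This proves (6). ∎

### C. Proof of Theorems 3 and 5 and Proposition 1

Let $S$ be the support of $\mathbf X$. Call $T$ *unfinished* if the $K$th largest residual norm exceeds $20\varepsilon$. Residual norms cannot increase as $T$ grows, so a finished set stays finished. Any $T\supseteq S$ is finished, because then $\|\mathbf z_i\|\le\|\mathbf e^{(i)}\|$.

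**Lemma 2.** If $T$ is unfinished, the next iteration adds an element of $S\setminus T$ with probability at least $1/6$.

*Proof.* Call $i\in I$ *good* if $\delta_i(S\cup T\cup\Omega)\le1/5$ and $\|\mathbf e^{(i)}\|\le\varepsilon$. This union has at most $26s$ elements, so at least $K-2k=0.9K$ indices are good.

For good $i$, write $\mathbf z_i=\mathbf z^0+\mathbf e'$, where $\mathbf e'$ is the projected noise and $\mathbf z^0=\mathbf A^{(i)}_{S\cup T}\boldsymbol\xi$ for some $\boldsymbol\xi$. Then $\|\mathbf e'\|\le0.05\|\mathbf z_i\|$, so $\|\mathbf z^0\|/\|\mathbf z_i\|\in[0.95,1.05]$. The isometry bound gives
$$\|(\mathbf A^{(i)}_{S\cup T})^\top\mathbf z^0\|\ge\sqrt{0.8}\,\|\mathbf z^0\|,\qquad\|(\mathbf A^{(i)}_{\Omega\setminus(S\cup T)})^\top\mathbf z^0\|\le0.2\|\boldsymbol\xi\|\le\frac{0.2}{\sqrt{0.8}}\|\mathbf z^0\|.$$
Since $w_{il}=0$ for $l\in T$, it follows that
$$w_i(S)\ge\big(0.95\sqrt{0.8}-0.05\sqrt{1.2}\big)^2\ge0.63,$$
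$$w_i(\Omega\setminus S)\le\big(0.21/\sqrt{0.8}+0.05\sqrt{1.2}\big)^2\le0.09.$$

The function $F$ is monotone and submodular, with $F(\emptyset)=0$. For such functions, $s$ greedy steps attain at least $1-1/e$ times the maximum over sets of size $s$ [22]. Thus
$$F(\Omega)\ge(1-1/e)F(S)\ge(1-1/e)\cdot0.9\cdot0.63\ge0.358.$$
Step 3 adds an index with probability exactly $F(\Omega)$, and that index is not already in $T$. It adds an index outside $S$ with probability at most $0.1+0.09$. The difference exceeds $1/6$. ∎

If the final $T$ is unfinished, Lemma 2 applied in all $24s$ iterations, yet fewer than $s$ of them added an element of $S$. By stochastic domination and the Chernoff bound, this has probability at most
$$\mathrm P[\mathrm{Bin}(24s,1/6)<s]\le e^{-9s/8}.$$

Suppose the final $T$ is finished. Outside a set of fewer than $K+2k=22k$ indices, we have $\|\mathbf z_i\|\le20\varepsilon$, $\|\mathbf e^{(i)}\|\le\varepsilon$ and $\delta_i(S\cup T)\le1/5$. For these indices,
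$$\sqrt{0.8}\,\|\tilde{\mathbf x}^{(i)}-\mathbf x^{(i)}\|\le\|\mathbf A^{(i)}(\tilde{\mathbf x}^{(i)}-\mathbf x^{(i)})\|\le21\varepsilon.$$
This proves Theorem 5.

For $\varepsilon=0$, the restart rule of Theorem 3 tests exactly whether $T$ is finished, which gives its first claim. A row with at least $22k$ nonzero entries is nonzero in some correctly recovered vector, so its index lies in $T$. Under the additional assumptions, $S\subseteq T$ and every $\mathbf A_T^{(i)}$ is injective. This gives the second claim. ∎

*Proof of Proposition 1.* It suffices to consider $|T|=t$. If the matrices are independent and $\mathrm P[\delta_i(T)>1/5]\le p$ for every such $T$, the property fails with probability at most $(en/t)^t(edp/k)^k$. This gives (b). For Gaussian matrices with $m\ge Cs$, we may take $p=e^{-cm}$, which gives (a).

For (c) we use the standard moment method with small-bias signs. With independent uniform signs and $m\ge t+q$, the sub-Gaussian singular value bounds give
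$$\mathbb E\operatorname{tr}(\mathbf A_T^\top\mathbf A_T-\mathbf I)^{2q}\le t\,\big(C(t+q)/m\big)^q.$$
This trace is a polynomial of degree at most $4q$ in the signs. The absolute values of its coefficients sum to at most $t^{2q}$.

By [23], there is an explicit list of $O((q\log(mn)/\beta)^2)$ sign patterns over which every nonconstant multilinear monomial of degree at most $4q$ has average at most $\beta$ in modulus. Use one matrix for each pattern. By Markov's inequality, the fraction with $\delta_i(T)>1/5$ is at most
$$25^q\big[t\,(C(t+q)/m)^q+\beta t^{2q}\big].$$
This is at most $p$ for $\beta=\frac p2(5t)^{-2q}$ and $m=\lceil25C(t+q)(2t/p)^{1/q}\rceil$. ∎

### D. Proof of Theorems 2 and 6

Let $t=\lfloor s/8\rfloor$. A ground set of size $n'>t$ contains at least $(n'/(4t))^{t/2}$ subsets of size $t$ with pairwise intersections smaller than $t/2$ [13]. For $n'\ge n/2$, this gives a family $\mathcal T$ with
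$$\log|\mathcal T|\ge sL/32.\tag{8}$$
Below, $\mathbf b_1,\dots,\mathbf b_d$ is the standard basis of $\mathbb R^d$. We use the following observation twice.

$(\ast)$ If $\mathbf h$ is supported on $S$, with $|S|\le s/4$ and $\|\mathbf h\|_\infty\le1$, then $\mathbf 1_S\mathbf 1^\top$ and $\mathbf 1_S\mathbf 1^\top+\mathbf h\mathbf b_1^\top$ are both $(s,d)$-balanced.

Indeed, after the rows are normalized, every squared entry is at most $4/d$.

*Proof of Theorem 2.* By $(\ast)$, any $\lfloor s/4\rfloor$ columns of $\mathbf A^{(1)}$ are linearly independent. So $m\ge\lfloor s/4\rfloor$.

Define the norm $N(\mathbf v)=\max\{\|\mathbf v\|_\infty,\|\mathbf v\|_1/t\}$. For distinct $T,T'\in\mathcal T$, let $\boldsymbol\sigma=\mathbf 1_T-\mathbf 1_{T'}$. It has $p$ nonzero entries, where $t<p\le s/4$. Let $\mathbf c=(2,1,\dots,1,0,\dots,0)^\top$ have $r$ nonzero entries. Then $\mathbf X=\boldsymbol\sigma\mathbf c^\top$ is $(s,r)$-balanced. Consider the convex cone
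$$\mathcal D=\{\mathbf H:\ f(\mathbf X+u\mathbf H)\le f(\mathbf X)\text{ for some }u>0\}.$$
Swapping columns $1$ and $i$ shows that $\boldsymbol\sigma(\mathbf b_i-\mathbf b_1)^\top\in\mathcal D$ for $2\le i\le r$.

Any $\mathbf v$ with $N(\mathbf v)\le1$ is a convex combination of vectors in $\{0,\pm1\}^n$ with exactly $p$ nonzero entries. Symmetry and convexity give $f(\mathbf v\mathbf c^\top)\le f(\mathbf X)$. Averaging over a sign change of columns $2,\dots,r$ then gives $2\mathbf v\mathbf b_1^\top-\mathbf X\in\mathcal D$. Summing these elements of $\mathcal D$, we obtain
$$\big(2\mathbf v-(r+1)\boldsymbol\sigma\big)\mathbf b_1^\top\in\mathcal D.$$
If $N(\mathbf v)<1$, this matrix is nonzero. Since $\mathbf X$ is recovered, it cannot lie in $\ker\mathcal A$.

Consequently, $\mathbf A^{(1)}\boldsymbol\sigma$ has norm at least $2/(r+1)$ in the quotient norm induced by $N$ on the range of $\mathbf A^{(1)}$. The points $\mathbf A^{(1)}\mathbf 1_T$, $T\in\mathcal T$, lie in the unit ball of this norm and are $2/(r+1)$-separated. Comparing volumes gives $|\mathcal T|\le(r+2)^m$, and (8) yields the bound.

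If the matrices are identical, use $(\mathbf v-\boldsymbol\sigma)\mathbf c^\top\in\mathcal D$ instead. The separation is then $1$, so $|\mathcal T|\le3^m$. ∎

**Lemma 3.** Let $\|\mathbf A^{(i)}\|_F^2\le2n$ for $i\le Q$. Suppose $\max_{i\le Q}\|\mathbf A^{(i)}\mathbf h\|\ge\lambda\|\mathbf h\|$ for every $\mathbf h$ with at most $s/4$ nonzero entries. Then $Qm\log(10/\lambda+5)\ge sL/32$.

*Proof.* At least $n/2$ indices $l$ satisfy $\sum_{i\le Q}\|\mathbf a_l^{(i)}\|^2\le4Q$. Choose $\mathcal T$ on these indices. Averaging over random signs shows that each $T\in\mathcal T$ supports a sign vector $\boldsymbol\sigma_T$ whose stacked image in $\mathbb R^{Qm}$ has norm at most $2\sqrt{Qt}$.

Distinct $\boldsymbol\sigma_T$ are at distance at least $\sqrt t$. So their images differ by at least $\lambda\sqrt{t/m}$ in some coordinate. The open cubes of this side length centered at the images are disjoint, and they lie in the ball of radius $(2+\lambda/2)\sqrt{Qt}$.

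A ball of radius $R$ in $\mathbb R^{Qm}$ has volume at most $(5R/\sqrt{Qm})^{Qm}$. Hence $|\mathcal T|\le(10/\lambda+5)^{Qm}$, and (8) completes the proof. ∎

*Proof of Theorem 6.* In each part we give the decoder the midpoint of the noiseless observations of two signals. With positive probability, its output satisfies the guarantee for both.

(a) Use the two signals in $(\ast)$, with $\varepsilon=\|\mathbf A^{(1)}\mathbf h\|/2$. The triangle inequality and (2) give $\|\mathbf h\|\le\Gamma\sqrt d\,\|\mathbf A^{(1)}\mathbf h\|$. By homogeneity, Lemma 3 applies with $Q=1$ and $\lambda=1/(\Gamma\sqrt d)$.

(b) Use the zero signal and the signal whose first $2k+1$ columns equal $\mathbf h$, the others being zero. Take $\varepsilon=\frac12\max_{i\le2k+1}\|\mathbf A^{(i)}\mathbf h\|$. Some index $i\le2k+1$ is exceptional for neither signal, so $\|\mathbf h\|\le2\Gamma\varepsilon$. Lemma 3 applies with $\lambda=1/\Gamma$ and $Q=2k+1$, or with $Q=1$ if the matrices are identical.

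Finally, if $m<s$, fix $S$ of size $s$ and take nonzero vectors $\mathbf x^{(i)}\in\ker\mathbf A^{(i)}$ supported on $S$. This signal has the same observations as zero and differs from it in all $d>2k$ columns. That contradicts the guarantee at $\varepsilon=0$. ∎
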